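# The Smallest Rate Intervals for Sound Bayesian Verification of Continuous-Time Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract – A robot can verify its mission at runtime by learning intervals for the posterior means of its unknown rates and model checking the resulting interval Markov chain. We ask which intervals guarantee that the output contains the posterior probability of the verified property, and we determine the smallest ones for arbitrary independent priors. For properties without time bounds, a rate used in $q$ states must range from its posterior mean with $q$ observed events deleted to its posterior mean with $q-1$ events added. Nothing needs to be added if the event can occur only once. The guarantee has no error term and does not otherwise depend on the model. We also find the smallest intervals for time-bounded properties, and show that forcing all copies of a rate to agree raises the required relative width after $n$ observations from order $1/n$ to order $1/\sqrt n$. With the priors of a published underwater mission, posterior-mean intervals can report a risk below 2.5% while an admissible posterior risk exceeds 63%.**

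## 1 Introduction

A robot that verifies its own mission has to work with a model whose rates it is still learning. Zhao et al. [1] proposed a two-step method for this task. First, each unknown rate is replaced by the interval of its posterior means over a set of priors. Their BIPP estimator (partial priors) does this for singular events, such as catastrophic failures, and their IPSP estimator (sets of Gamma priors) does it for regular events. Second, a model checker computes the range of each mission property over the resulting interval continuous-time Markov chain (CTMC).

It is not clear what this range means in Bayesian terms. The probability that a Bayesian assigns to mission failure is the posterior average of a nonlinear function of the rates. The method instead evaluates that function at averaged rates. This raises a natural question: *which intervals must be given to the model checker so that its output always contains the posterior value of the property?*

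One might expect to need intervals that cover most of the posterior, together with an error term for the rest. We show that much narrower intervals suffice, with no error term. Their endpoints come from running the usual estimator on slightly altered data, and no endpoint can be improved. The answer also explains the distinction in [1] between singular and regular events. The BIPP upper bound is exactly the right endpoint, whereas the BIPP lower bound and the IPSP interval need correcting.

Section 2 states the results, and Section 3 applies them to the underwater mission of [1]. Section 4 discusses related work and limitations. The proofs are in Section 5.

## 2 Sound Bayesian verification framework

### 2.1 Models and properties

A *model* is a finite CTMC with initial state $s_0$, some transitions of known rate, and events $e=1,\dots,d$ of unknown rates $\lambda_e>0$. Event $e$ is enabled in a possibly empty set $S_e$ of states. When it occurs in $x\in S_e$, the next state is drawn from a known distribution depending on $e$ and $x$. Unreachable states are discarded.

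**Definition 1.** Event $e$ has *type* $(q,k)$ if $|S_e|\le q$ and no path from $s_0$ contains more than $k$ occurrences of $e$.

A path with more than $q$ occurrences contains a cycle through $e$, so we take either $1\le k\le q$ or $k=\infty$. Singular events have $k=1$ and regular events have $k=\infty$.

We consider the following properties from continuous stochastic logic, where $\Phi,\Psi$ are sets of states and rewards are non-negative.

- *Untimed properties* are the until probability $P[\Phi\,U\,\Psi]$, the reward $R[F\,\Phi]$ accumulated before reaching $\Phi$, and long-run probabilities and rewards. For $R[F\,\Phi]$ we assume that $\Phi$ is reached almost surely, a condition independent of the rates.
- *Timed properties*, for a fixed horizon $T>0$, are $P[\Phi\,U^{\le T}\Psi]$, the instantaneous reward at time $T$, and the cumulative reward up to time $T$.

We write $V(\lambda)$ for the value of a property at rates $\lambda$.

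### 2.2 Bayesian learning and soundness

The rates have independent priors $f_e$ on $(0,\infty)$. Event $e$ has been observed $n_e$ times during an exposure time $t_e>0$. The rates $\Lambda_e$ are then independent under the posterior, with laws proportional to $\lambda^{n_e}\mathrm e^{-\lambda t_e}f_e(d\lambda)$, and all their positive moments are finite. We write $\mathbb E$ for posterior expectation and omit the subscript $e$ where possible.

The posterior mean after $j$ events in time $\tau$ is

$$
m(j,\tau)=\frac{\int\lambda^{j+1}\mathrm e^{-\lambda\tau}f(d\lambda)}{\int\lambda^{j}\mathrm e^{-\lambda\tau}f(d\lambda)} .\tag{1}
$$

We also use (1) for negative integers $j$, with value $0$ if the denominator is infinite. Its limit $m(\infty,\tau)$ is the supremum of the support of $f$. The intervals of [1] are the ranges of $m(n,t)$ over sets of priors.

Closed intervals $I_1,\dots,I_d$, possibly unbounded, can be read in three ways. In each reading, rates take values in $I_e\cap(0,\infty)$.

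- The *tied* reading chooses one value $\lambda_e$ per event.
- The *local* reading chooses a value $\lambda_{x,e}$ for each $x\in S_e$, as in parameter lifting [2]. It equals the tied reading when every $q_e=1$.
- The *varying* reading chooses bounded measurable functions of time $\lambda_{x,e}(s)$, as in imprecise CTMCs [3].

**Definition 2.** Fix the priors, the data and the event types. The intervals $(I_e)$ are *sound* for a class of properties under a reading if

$$
\inf V\ \le\ \mathbb E\,V(\Lambda)\ \le\ \sup V
$$

for every model with these types and every property in the class. The infimum and supremum are over the choices that the reading allows. Intervals are sound for a set of priors if they are sound for each member.

### 2.3 Intervals for untimed properties

**Theorem 1.** *Under the local reading, $(I_e)$ is sound for untimed properties if and only if each $I_e$ contains*

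$$
[l_e,u_e]=\big[\,m(n-q,\,t),\ \ m(n+\min(q,k)-1,\,t)\,\big].\tag{2}
$$

*The condition is already necessary for reachability probabilities. If all $l_e>0$, the intervals (2) give*

$$
\sup V\le\prod_e(u_e/l_e)^{q_e}\cdot\inf V.\tag{3}
$$

For $q=1$, interval (2) runs from the posterior harmonic mean to the posterior mean. For a regular event whose posterior is Gamma with shape $\alpha>q$ and rate $\beta$, it is

$$
\big[(\alpha-q)/\beta,\ (\alpha+q-1)/\beta\big].
$$

The posterior probability of this interval tends to zero as $\alpha$ grows. Nevertheless the enclosure is exact, and by (3) its relative width is $O(1/\min_e\alpha_e)$ for fixed types, whatever the number of states.

### 2.4 Intervals for timed properties

**Theorem 2.** *(a) Under the varying reading, $(I_e)$ is sound for timed properties if and only if each $I_e$ contains*

$$
\big[\,m(n,\,t+T),\ \ m(n+k-1,\,t)\,\big].\tag{4}
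$$

*(b) Under the tied or local reading, $(I_e)$ is sound for timed properties if and only if each $I_e$ contains the support of $f_e$.*

*Both conditions are already necessary for properties $P[F^{\le T}\mathsf{goal}]$.*

Thus a deadline requires rates that may vary in time. With constant rates, no amount of data shrinks the smallest sound interval. For a regular event, the upper endpoint of (4) is the top of the prior's support even if $q=1$, because a deadline can be used to count occurrences.

### 2.5 Corrected BIPP and IPSP estimators

BIPP uses all priors with $f((\epsilon_{i-1},\epsilon_i])=\theta_i$, for finitely many given bins and positive masses summing to one. Let $\lambda_l(t)$ and $\lambda_u(t)$ be the infimum and supremum of $m(0,t)$ over these priors, as computed in [1, Theorem 1].

**Corollary 1.** *Consider a singular event with $n=0$ and BIPP priors.*

*(a) For timed properties under the varying reading, the smallest sound interval is $[\lambda_l(t+T),\lambda_u(t)]$.*

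*(b) For untimed properties under the local reading, it is $[z,\lambda_u(t)]$. Here $z=0$ if $\epsilon_0=0$. Otherwise $z$ is the largest number satisfying*

$$
\sum_i\theta_i\inf_{\epsilon_{i-1}<\lambda\le\epsilon_i}(\lambda-z)\lambda^{-q}\mathrm e^{-\lambda t}\ge0 .\tag{5}
$$

IPSP uses the Gamma priors with mean $\lambda^{(0)}\in[\underline\lambda,\overline\lambda]$ and rate parameter $t^{(0)}\in[\underline t,\overline t]$.

**Corollary 2.** *For a regular event with IPSP priors, the smallest sound interval for untimed properties under the local reading is*

$$
\left[\ \min_{t^{(0)}\in\{\underline t,\overline t\}}\frac{(t^{(0)}\underline\lambda+n-q)_+}{t^{(0)}+t},\quad
\max_{t^{(0)}\in\{\underline t,\overline t\}}\frac{t^{(0)}\overline\lambda+n+q-1}{t^{(0)}+t}\ \right].
$$

### 2.6 The cost of tying rates

The tied reading seems the most faithful, since the real system has one rate per event. However, it needs much wider intervals.

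**Theorem 3.** *Consider untimed properties under the tied reading.*

*(a) Let $d=1$, $q=2r-1$ and $k\ge q$. Suppose that $f$ has infinite support and $\mathbb E\Lambda^{-q}<\infty$. Then $I$ is sound if and only if it contains $[z_-,z_+]$, where*

$$
z_-=\min_p\frac{\mathbb E[\Lambda^{1-q}p(\Lambda)^2]}{\mathbb E[\Lambda^{-q}p(\Lambda)^2]},\qquad
z_+=\max_p\frac{\mathbb E[\Lambda\,p(\Lambda)^2]}{\mathbb E[p(\Lambda)^2]},\tag{6}
$$

*and $p$ ranges over non-zero polynomials of degree less than $r$.*

*(b) For any $d$, if $(I_e)$ is sound and $q_e,k_e\ge2$, then the length of $I_e$ is at least twice the posterior standard deviation of $\Lambda_e$.*

*(c) For each $q$ there is a constant $c_q>0$ with the following property. If all $q_e\le q$, all posteriors are Gamma with shape at least $4q+1$, and $\sum_e\Pr(\Lambda_e\notin I_e)^{1/2}\le c_q$, then $(I_e)$ is sound.*

The numbers (6) are extreme zeros of orthogonal polynomials. For a Gamma posterior, $\beta z_-$ is the smallest zero of the Laguerre polynomial $L_r^{(\alpha-q-1)}$, and $\beta z_+$ is the largest zero of $L_r^{(\alpha-1)}$. For a regular event with $q=3$, the smallest sound intervals in units of $1/\beta$ are therefore

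$$
\text{local: }[\alpha-3,\ \alpha+2],\qquad
\text{tied: }\big[\alpha-2-\sqrt{\alpha-2},\ \alpha+1+\sqrt{\alpha+1}\big].
$$

Parts (b) and (c) show that relative width $\Theta(\alpha^{-1/2})$ is necessary and sufficient for any fixed number of shared regular events with Gamma posteriors.

## 3 Results: the underwater mission revisited

In the case study of [1], a vehicle cleans the chains of an offshore wind farm. An attempt ends in success, in catastrophic damage, or in a failure after which the vehicle may retry. Requirement R1 limits the probability of damage to $0.05$.

Consider cleaning the last chain in the configuration that retries after each failure. With success rate $\lambda_c$ and damage rate $\lambda_d$, the probability of damage is

$$
V=\lambda_d/(\lambda_c+\lambda_d).
$$

Both events have type $(1,1)$. We use the priors of [1], with their random perturbations set to zero and the default values $\epsilon_0=0$, $\epsilon_3=\infty$.

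| Rate | $\epsilon_1$ | $\epsilon_2$ | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|---|---|
| $\lambda_c$ | $0.12$ | $0.90$ | $0.10$ | $0.85$ | $0.05$ |
| $\lambda_d$ | $10^{-8}$ | $10^{-7}$ | $0.88$ | $0.10$ | $0.02$ |

Suppose that neither event has occurred in $t=3$ time units.

**Posterior-mean intervals.** The function $(\lambda-0.1)\mathrm e^{-3\lambda}$ is at least $-0.1$, $0.0139$ and $0$ on the three bins of $\lambda_c$. Since $0.85\cdot0.0139>0.10\cdot0.1$, every admissible posterior mean of $\lambda_c$ exceeds $0.1$. Every admissible posterior mean of $\lambda_d$ is at most

$$
\frac{10^{-7}+0.02/(3\mathrm e)}{0.98\,\mathrm e^{-3\cdot10^{-7}}}<0.00251 .
$$

Hence $\sup V<0.025$ over the BIPP intervals, and R1 is reported to hold.

**Posterior risk.** Put the three masses of $\lambda_c$ at $10^{-12}$, $0.9$ and $10$, and those of $\lambda_d$ at $10^{-8}$, $10^{-7}$ and $1$. These priors are admissible. The posterior probability of $\Lambda_c=10^{-12}$ exceeds $0.636$, and on this event $V>0.999$. Therefore $\mathbb EV(\Lambda)>0.63$.

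**Corrected intervals.** Corollary 1(b) lowers the left endpoint for $\lambda_c$ to zero, and R1 is no longer certified. The priors allow a chain that practically cannot be cleaned, and unlimited retries on such a chain end in damage. A deadline restores a useful guarantee. By Corollary 1(a), every admissible posterior probability of damage within 20 time units is at most $1-\mathrm e^{-20\cdot0.00251}<0.05$.

This calculation concerns the model being verified. The simulated vehicle of [1] replans after failed attempts, so $0.63$ is not an estimate of its accident rate. The theorems of [1], which concern posterior means, are unaffected.

## 4 Discussion & Conclusions

The closest mathematical work concerns random walks in random environments. Kalikow [4] replaced a random environment by a single chain whose transitions are averaged with Green-function weights, and Sabot [5] gave a discounted version. We use this device in Theorem 1. Enriquez and Sabot [6, Proposition 2] showed that, for independent Dirichlet rows with total weight $A>1$, the averaged transition probabilities lie in $[(\alpha_i-1)/(A-1),\ \alpha_i/(A-1)]$. This is the discrete-time precursor of our Gamma case with $q=1$. Their proof uses an integration by parts specific to Dirichlet laws. Theorem 1 covers arbitrary priors, which BIPP requires, and rates shared between states, and it proves that each endpoint is necessary for every prior.

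The time-dependent averaging in Theorem 2 is also a known device, used in mimicking theorems [7] and for forward transition rates [8]. Our contribution there is the exact interval and the impossibility result for constant rates. The sufficiency of (6) rests on Gauss quadrature and the idea behind Markov's comparison theorem for zeros [9]. Encoding polynomials as reachability probabilities is familiar from hardness proofs such as [10].

Reliability analysts have long known that substituting means for shared uncertain parameters can mislead [11], and that it is conservative for certain survival probabilities [12]. For Markov models, the resulting bias has been approximated by series expansions [13, 14]. Recent verification methods sample the parameters [15, 16] or construct confidence regions for shared parameters [17]. Petrik and Russel [18] showed that ambiguity sets need not be credible regions when the aim is a percentile guarantee. These methods give approximations or guarantees with a failure probability. To our knowledge, the intervals that always enclose the posterior value had not been characterised.

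Our results have several limitations. They bound posterior expectations and do not give confidence intervals for the true rates. They assume independent priors, observed events, non-nested properties and a controller that is part of the finite model. The intervals are smallest among those that work for all models of the given types, so a particular model may allow narrower ones. Finally, for several tied rates we have not found the exact intervals. By Gamma tail bounds, Theorem 3(c) exceeds the lower bound of Theorem 3(b) by a factor $O(\sqrt{\log 2d})$ for fixed $q$ and large shapes. We do not know whether this dependence on $d$ is needed.

## 5 Methods

### 5.1 Preliminary results

The first lemma is a form of Chebyshev's association inequality.

**Lemma 1.** *Let $v\ge0$ be a function of $\lambda_e$, and let $h>0$ be a function of all the rates that is non-increasing in $\lambda_e$. If the four expectations below are finite and positive, then*

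$$
\frac{\mathbb E[\Lambda_evh]}{\mathbb E[vh]}\le\frac{\mathbb E[\Lambda_ev]}{\mathbb E[v]} .
$$

*The inequality is reversed if $h$ is non-decreasing in $\lambda_e$.*

*Proof.* Let $c$ be the right-hand side, and fix the other rates. Then

$$
\mathbb E[(\Lambda_e-c)vh]=\mathbb E\big[(\Lambda_e-c)\,v\,(h(\Lambda_e)-h(c))\big]\le0 .
$$

By independence, we may integrate this over the other rates. The reverse case is the same. ∎

For $v=\lambda^j\mathrm e^{-\lambda\tau}$, the right-hand side is $m(n+j,t+\tau)$.

Let $Q$ be the generator with local rates, and let $\pi_x(s)$ be the probability of being in $x$ at time $s$. For $\gamma>0$, set $G_x=\int_0^\infty\mathrm e^{-\gamma s}\pi_x(s)\,ds$. The row vector $G$ is the unique solution of

$$
G(\gamma\,\mathrm{Id}-Q)=\delta_{s_0}.\tag{7}
$$

We use the matrix-forest theorem [19] in the following form. A spanning forest selects a set of roots and one outgoing edge at each other state, without creating a cycle. Its weight is the product of the rates of these edges. Then $G_x=N_x/D^\gamma$, where:

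- $D^\gamma$ is the sum of $\gamma^{\#\text{roots}}\times\text{weight}$ over all spanning forests;
- $N_x$ is the sum of $\gamma^{\#\text{roots}-1}\times\text{weight}$ over those in which $s_0$ lies in a tree rooted at $x$.

These polynomials have non-negative coefficients and degree at most one in each local rate. Moreover, $N_x$ involves no rate out of $x$.

Every non-constant untimed property can be written as

$$
V=\lim_{\gamma\downarrow0}V^\gamma,\qquad V^\gamma=\gamma^{\nu}\sum_xG_x\rho_x .\tag{8}
$$

Here $\rho_x$ is the rate of earning reward in $x$, which is affine in the rates out of $x$ with non-negative coefficients. Long-run properties have $\nu=1$. For the others, take $\nu=0$ and make the states where the property is decided absorbing and reward-free. An until probability is obtained by giving reward one for entering $\Psi$. Making states absorbing preserves the types.

**Lemma 2.** *An untimed property has the form $V=N/D$, where $N$ and $D\not\equiv0$ are polynomials with non-negative coefficients and degree at most one in each local rate. The convergence in (8) is uniform on compact sets of positive rates. Multiplying or dividing one local rate by $c\ge1$ changes $V$ by a factor in $[1/c,c]$.*

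*Proof.* Expand the numerator and denominator of $V^\gamma=\gamma^\nu\sum_xN_x\rho_x/D^\gamma$ in powers of $\gamma$. Each non-zero coefficient is a polynomial of the stated kind, so it is positive at all positive rates. Since $V$ is finite, we can cancel the lowest power of $\gamma$ in the denominator, which gives the first two claims. Multiplying one local rate by $c$ multiplies each of $N$ and $D$ by a factor in $[1,c]$, which gives the third. ∎

In all necessity proofs, we enable only the event under consideration and write its interval as $[a,b]$. The states $\mathsf{goal}$ and $\mathsf{sink}$ are absorbing. A transition *tosses a coin of bias* $\xi\in[-1,1]$ if it leads to $\mathsf{goal}$ with probability $(1+\xi)/2$ and to $\mathsf{sink}$ otherwise. We write $B=2P[F\,\mathsf{goal}]-1$.

### 5.2 Proofs for untimed properties

**Proposition 1.** *If all posteriors have compact support in $(0,\infty)$, then for every untimed property there are local rates $\hat\lambda_{x,e}\in[l_e,u_e]$ with $\mathbb EV(\Lambda)=V(\hat\lambda)$.*

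*Proof.* Fix $\gamma>0$. Following [4, 5], define

$$
\hat\lambda^\gamma_{x,e}=\frac{\mathbb E[\Lambda_eG_x(\Lambda)]}{\mathbb E\,G_x(\Lambda)},\qquad x\in S_e .
$$

Taking expectations in (7) shows that $\mathbb EG(\Lambda)$ solves (7) for the rates $\hat\lambda^\gamma$. Thus $\mathbb EG(\Lambda)=G(\hat\lambda^\gamma)$. Since $\rho_x$ is affine in the rates out of $x$, also $\mathbb EV^\gamma(\Lambda)=V^\gamma(\hat\lambda^\gamma)$.

Now fix $x\in S_e$ and view $G_x$ as a function of the common value $\lambda$ of all copies of $\lambda_e$. Then $D^\gamma$ has degree at most $q$, and $N_x$ has degree at most $q-1$. Their coefficients are non-negative, so $\lambda^qG_x$ is non-decreasing and $\lambda^{-(q-1)}G_x$ is non-increasing.

If $k$ is finite, expand $G_x$ as a sum over paths from $s_0$ to $x$. Each path contributes the product of its transition rates, divided by the product of $\gamma+\text{exit rate}$ over its successive states. It contains at most $k-1$ occurrences of $e$, because it can be extended by another. Hence $\lambda^{-(k-1)}G_x$ is also non-increasing.

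Lemma 1 now gives $\hat\lambda^\gamma_{x,e}\in[l_e,u_e]$. Let $\gamma\downarrow0$ along a sequence on which $\hat\lambda^\gamma$ converges, and use the uniform convergence in Lemma 2. ∎

**Proof of Theorem 1.** *Sufficiency.* Condition each posterior on $[\delta,1/\delta]$ and apply Proposition 1. As $\delta\downarrow0$, the upper endpoints for the conditioned laws tend to $u_e>0$. The lower endpoints tend to $l_e$ whenever $l_e>0$. In all cases, each rate supplied by Proposition 1 is within a factor $1+o(1)$ of a positive point of $[l_e,u_e]$.

By Lemma 2, the conditional expectation of $V$ therefore lies between $(1-o(1))\inf V$ and $(1+o(1))\sup V$. It tends to $\mathbb EV(\Lambda)$ by monotone convergence. This proves soundness. Inequality (3) follows from Lemma 2 by changing one local rate at a time.

*Necessity of the upper endpoint.* Let $j=\min(q,k)$ and suppose $b<m(n+j-1,t)$. Take states $x_1=s_0,\dots,x_j$, each of which tosses a fair coin at known rate $K$. The event moves $x_i$ to $x_{i+1}$ for $i<j$, and moves $x_j$ to $\mathsf{goal}$. In addition, $x_j$ moves to $\mathsf{sink}$ at known rate $b$. With local rates $\lambda_1,\dots,\lambda_j$,

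$$
B=\Big(\prod_{i<j}\frac{\lambda_i}{K+\lambda_i}\Big)\frac{\lambda_j-b}{K+b+\lambda_j}.\tag{9}
$$

Thus $B\le0$ for all choices in $[a,b]$. However, dominated convergence gives

$$
K^j\,\mathbb EB(\Lambda)\longrightarrow\mathbb E[\Lambda^{j-1}(\Lambda-b)]>0\qquad(K\to\infty).
$$

*Necessity of the lower endpoint.* Suppose $a>m(n-q,t)$, and let $0<\varepsilon<1$. Take a line $s_0=x_1\to\dots\to x_q\to\mathsf{sink}$ of known rates $\varepsilon a$. The event tosses a fair coin in $x_i$ for $i<q$, and a coin of bias $\varepsilon$ in $x_q$. It occurs at most once, and

$$
B=\frac{\varepsilon^qa^{q-1}(\lambda_q-a)}{\prod_{i\le q}(\lambda_i+\varepsilon a)}\ge0
$$

for all choices in $[a,b]$. As $\varepsilon\downarrow0$, monotone convergence of the positive and negative parts gives

$$
\mathbb E\frac{\Lambda-a}{(\Lambda+\varepsilon a)^q}\longrightarrow\mathbb E[(\Lambda-a)\Lambda^{-q}]\in[-\infty,0),
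$$

the positive part being bounded by $a^{1-q}$. So $\mathbb EB(\Lambda)<0$ for small $\varepsilon$. ∎

### 5.3 Proofs for timed properties

For necessity, we need a reachability property that responds to the rate only just before the deadline. Take a set of *core* states, started in a state $x$ that is the only one where the event is enabled. Each occurrence of the event causes an *exit* from the core with probability $p\in(0,1]$, and otherwise leads to a core state. Given $c>0$ and $K>1+pc$, complete the model as follows.

- Every core state moves to $\mathsf{goal}$ at known rate $1$.
- Every core state other than $x$ has an exit at known rate $pc$.
- An exit leads to $\mathsf{goal}$ with probability $h=1/(K-pc)$. Otherwise it leads to a line $y_1\to y_2\to\mathsf{goal}$ with known rates $K$ and $1$.

The probability $\pi_x(s)$ in this model does not depend on $K$.

**Lemma 3.** *Let $\Delta=\mathbb E[(\Lambda-c)\pi_x(T)]$ and $V=P[F^{\le T}\mathsf{goal}]$, and let $K$ be large enough. If $\Delta<0$, then $\mathbb EV(\Lambda)$ is below the infimum of $V$ over varying rates $\lambda(\cdot)\ge c$. If $\Delta>0$, it is above the supremum over varying rates $\lambda(\cdot)\le c$.*

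*Proof.* The probability of not having reached $\mathsf{goal}$ at time $r$ after an exit is

$$
v(r)=(1-h)\frac{K\mathrm e^{-r}-\mathrm e^{-Kr}}{K-1}.
$$

Put $W(r)=v(r)+h\mathrm e^{-Kr}$. Then $W(0)=1$ and $W'+W=(1-Kh)\mathrm e^{-Kr}=-pch\,\mathrm e^{-Kr}$.

Let $M(s)$ be the probability of being in the core. The flow of exits is $\phi=pcM+p\pi_x(\lambda-c)$, and $M'=-M-\phi$. Hence, almost everywhere,

$$
\frac{d}{ds}\big[M(s)W(T-s)\big]=-\phi(s)v(T-s)-hp\,\pi_x(s)(\lambda(s)-c)\mathrm e^{-K(T-s)} .
$$

Integrate this, and use $1-V=M(T)+\int_0^T\phi(s)v(T-s)\,ds$, to obtain

$$
V=1-W(T)+hp\int_0^T\pi_x(s)\,(\lambda(s)-c)\,\mathrm e^{-K(T-s)}\,ds .
$$

The term $1-W(T)$ does not depend on $\lambda(\cdot)$. The integral is non-negative if $\lambda(\cdot)\ge c$ and non-positive if $\lambda(\cdot)\le c$. For $\lambda(\cdot)\equiv\Lambda$, its expectation multiplied by $K$ tends to $\Delta$, because $s\mapsto\mathbb E[(\Lambda-c)\pi_x(s)]$ is continuous. ∎

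**Proof of Theorem 2(a).** *Sufficiency.* For an until property, first make the deciding states absorbing. For $0<s\le T$ and $x\in S_e$, define

$$
\hat\lambda_{x,e}(s)=\mathbb E[\Lambda_e\pi_x(s)]\,/\,\mathbb E\,\pi_x(s).
$$

This function is continuous. To see that it is bounded, let $j$ be the graph distance from $s_0$ to $x$. Then $\pi_x(s)/s^j$ has a positive limit as $s\downarrow0$ and is bounded by the $j$-th power of the sum of all rates. By dominated convergence, $\hat\lambda_{x,e}$ has a finite limit at $0$.

Taking expectations in $\pi(s)=\delta_{s_0}+\int_0^s\pi(r)Q\,dr$ shows that $\mathbb E\pi(s)$ is the transient distribution under the rates $\hat\lambda(\cdot)$. The expected reward flows $\mathbb E[\pi_x(s)\rho_x]$ are reproduced as well. Thus $\mathbb EV(\Lambda)=V(\hat\lambda)$.

As a function of $\lambda=\lambda_e$, the density of a trajectory is proportional to $\lambda^i\mathrm e^{-\lambda\tau}$, where $i$ counts the occurrences of $e$ and $\tau$ is the time spent in $S_e$. Trajectories ending in $x\in S_e$ at time $s$ have $i\le k-1$ and $\tau\le T$. Therefore $\mathrm e^{\lambda T}\pi_x(s)$ is non-decreasing and, for finite $k$, $\lambda^{-(k-1)}\pi_x(s)$ is non-increasing. Lemma 1 places $\hat\lambda_{x,e}(s)$ in (4). For $k=\infty$, the upper bound holds because $\hat\lambda_{x,e}(s)$ is a weighted average of $\Lambda_e$.

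*Necessity of the lower endpoint.* Suppose $a>m(n,t+T)$. Apply Lemma 3 with core $\{x\}$, $p=1$ and $c=a$. The event has type $(1,1)$, and $\Delta=\mathrm e^{-T}\mathbb E[(\Lambda-a)\mathrm e^{-\Lambda T}]<0$.

*Necessity of the upper endpoint for finite $k$.* Suppose $b<m(n+k-1,t)$, and use the model of (9) with $j=k$. For varying rates at most $b$, the flow into $\mathsf{goal}$ never exceeds the flow into $\mathsf{sink}$, so $V\le1/2$. The probability of not being absorbed by time $T$ is at most $\mathrm e^{-KT}$, while $\mathbb EB$ is positive and of order $K^{-k}$. For large $K$,

$$
\mathbb EV(\Lambda)\ge\tfrac12+\tfrac12\mathbb EB-\mathrm e^{-KT}>\tfrac12 .
$$

*Necessity of the upper endpoint for $k=\infty$.* Suppose $b<m(\infty,t)$. Choose $j\ge1$ with $m(n+j,t+T)>b$, and put $\omega=T/(j+\frac12)$. Apply Lemma 3 with $p=1/2$, $c=b$ and the following core. From $x$, a trap state is entered at known rate $L$. An occurrence of the event that causes no exit starts a loop of $H$ states, each traversed at known rate $H/\omega$, which returns to $x$.

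Let $Z_i$ be a sum of $iH$ independent exponential variables of rate $H/\omega$. Splitting according to the number of completed loops gives

$$
\pi_x(T)=\sum_{i\ge0}\frac{(\lambda/2)^i}{i!}\;
\mathbb E_{Z_i}\!\Big[(T-Z_i)^i\,\mathrm e^{-(1+L+\lambda)(T-Z_i)-(1+b/2)Z_i};\ Z_i<T\Big].
$$

As $H\to\infty$, $Z_i\to i\omega$ in probability. The $i$-th term is at most $(\lambda T)^i/i!$, and $\pi_x(T)\le1$. Dominated convergence, first in $i$ and then in $\Lambda$, gives

$$
\Delta\longrightarrow\sum_{i=0}^{j}c_i\,\mathrm e^{-L(T-i\omega)}\,
\mathbb E\big[(\Lambda-b)\Lambda^i\mathrm e^{-\Lambda(T-i\omega)}\big],
$$

with constants $c_i>0$ independent of $L$. The term $i=j$ is positive, since Lemma 1 gives $m(n+j,t+\omega/2)\ge m(n+j,t+T)>b$. This term dominates for large $L$. Choosing $L$ and then $H$ large yields $\Delta>0$. ∎

**Proof of Theorem 2(b).** Sufficiency is immediate. For necessity, let the event move $x=s_0$ to a state $y$, so that it has type $(1,1)$. Both $x$ and $y$ also have a known departure at total rate $1$. A departure branches to $\mathsf{goal}$, to $\mathsf{sink}$, or to one of finitely many states that move to $\mathsf{goal}$ at rates $1,2,\dots$.

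Let $v_x(r)$ and $v_y(r)$ be the probabilities of reaching $\mathsf{goal}$ within time $r$ of these departures. Each can be any sub-convex combination of $1,\ 1-\mathrm e^{-r},\ 1-\mathrm e^{-2r},\dots$. Up to a positive factor, $v_x-v_y$ is therefore an arbitrary polynomial in $\mathrm e^{-r}$. Also,

$$
V(\lambda)=\int_0^T\mathrm e^{-s}v_y(T-s)\,ds+\int_0^T\mathrm e^{-\lambda s}\mathrm e^{-s}(v_x-v_y)(T-s)\,ds .
$$

So, up to an additive constant and a positive factor, $V$ can be any function $g(\lambda)=\int_0^T\mathrm e^{-\lambda s}\mathrm e^{-s}p(\mathrm e^s)\,ds$ with $p$ a polynomial.

These functions are dense in $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates all of them, its Laplace transform vanishes on $[0,T]$ by the Weierstrass theorem. The transform then vanishes everywhere by analyticity, so the measure is zero.

If $[a,b]$ does not contain the support of $f$, choose $\psi\in C_0[0,\infty)$ that vanishes on $[a,b]$ and has $\mathbb E\psi(\Lambda)=3$. Choose $g$ within uniform distance $1$ of $\psi$. Then $\sup_{[a,b]}g\le1<2\le\mathbb Eg(\Lambda)$. ∎

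### 5.4 Proofs for the corrected estimators

For a set of priors, the smallest sound interval is the closed convex hull of the intervals of its members.

**Proof of Corollary 1.** Put $n=0$ and $k=1$ in (2) and (4). It remains to find $z=\inf_fm(-q,t)$. If $\epsilon_0=0$, a prior that is uniform on the first bin makes the denominator of (1) infinite, so $z=0$. Otherwise we use the standard linearisation of a ratio [20]. The inequality $m(-q,t)\ge z$ holds for all admissible $f$ exactly when $\int(\lambda-z)\lambda^{-q}\mathrm e^{-\lambda t}f(d\lambda)\ge0$ for all of them. Minimising separately in each bin gives (5). ∎

**Proof of Corollary 2.** Here $m(j,t)=(t^{(0)}\lambda^{(0)}+j)_+/(t^{(0)}+t)$. This is non-decreasing in $\lambda^{(0)}$ and, for fixed $\lambda^{(0)}$, monotone in $t^{(0)}$. Take $j=n-q$ and $j=n+q-1$. ∎

### 5.5 Proofs for tied rates

**Lemma 4.** *Let $K>0$ and let $g$ be a polynomial of degree at most $q$. There is a model with one event, of type $(q,q)$, in which $B(\lambda)$ is a positive multiple of $g(\lambda)/(K+\lambda)^q$ under the tied reading.*

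*Proof.* Take states $x_0=s_0,\dots,x_{q-1}$. In $x_i$, a coin of bias $\xi_i$ is tossed at known rate $K$. The event moves $x_i$ to $x_{i+1}$, except in the last state, where it tosses a coin of bias $\xi_q$. With $w=\lambda/(K+\lambda)$,

$$
B=\sum_{i<q}\xi_iw^i(1-w)+\xi_qw^q .
$$

The $q+1$ functions on the right span the polynomials of degree at most $q$ in $w$. These include $g(\lambda)/(K+\lambda)^q$. Scale the coefficients into $[-1,1]$. ∎

**Proof of Theorem 3(a).** By Lemma 2, $V=N/D$, where both degrees are at most $q=2r-1$ and $D$ has non-negative coefficients. Let $\eta$ be the posterior law multiplied by $1/D$. It has infinite support, and its moments are finite because $\mathbb E\Lambda^{-q}<\infty$.

Gauss quadrature [9, §3.4] gives nodes $z_1,\dots,z_r>0$ and weights $w_i>0$ that integrate every polynomial of degree at most $2r-1$ exactly against $\eta$. Applying this to $N$ and $D$ yields

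$$
\mathbb EV(\Lambda)=\sum_iw_iD(z_i)V(z_i),\qquad\sum_iw_iD(z_i)=1 .
$$

It suffices to show that each $z_i$ lies in $[z_-,z_+]$. Let $p_i$ be the polynomial of degree $r-1$ equal to $1$ at $z_i$ and $0$ at the other nodes. Exactness gives

$$
z_i=\mathbb E[\Lambda p_i^2/D]\,/\,\mathbb E[p_i^2/D].
$$

Since $1/D$ is non-increasing, Lemma 1 with $v=p_i^2$ gives $z_i\le z_+$. Since $\lambda^q/D$ is non-decreasing, Lemma 1 with $v=\lambda^{-q}p_i^2$ gives $z_i\ge z_-$.

Conversely, suppose $b<z_+$. Apply Lemma 4 to $g=(\lambda-b)p^2$, where $p$ attains $z_+$. Then $B\le0$ on $[a,b]$. But $\mathbb Eg>0$, so $\mathbb EB>0$ for large $K$. If $a>z_-$, use $g=(\lambda-a)p^2$, where $p$ attains $z_-$. Then $B\ge0$ on $[a,b]$. But $\mathbb E[g\Lambda^{-q}]<0$, so $\mathbb EB<0$ for small $K$. Both limits follow from dominated convergence. ∎

**Proof of Theorem 3(b).** We may assume $b<\infty$. Apply Lemma 4 with $q=2$ and $g=(\lambda-a)(b-\lambda)$, and let $K\to\infty$. Soundness forces $\mathbb Eg\ge0$. Hence

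$$
\operatorname{Var}\Lambda\le(\mathbb E\Lambda-a)(b-\mathbb E\Lambda)\le(b-a)^2/4 .\qquad∎
$$

**Lemma 5.** *For each $q$ there is a constant $C_q$ with the following property. Let $\Lambda$ be Gamma with shape $\alpha\ge4q+1$. Let $g$ and $D\not\equiv0$ be polynomials of degree at most $q$, where $D$ has non-negative coefficients. Then*

$$
\big(\mathbb E[(g/D)^2]\big)^{1/2}\le C_q\,\mathbb E|g/D| .
$$

*Proof.* Let $\mu=\mathbb E\Lambda$ and $Y=(\Lambda-\mu)/\sqrt{\operatorname{Var}\Lambda}$. We may assume $g\not\equiv0$. Write $g=\sum_ig_iY^i$, and normalise so that $\max_i|g_i|=1$ and $D(\mu)=1$.

The density of $Y$ on $[-\frac12,0]$ is bounded below uniformly in $\alpha$. This is because it is positive and jointly continuous, and converges uniformly there to the normal density as $\alpha\to\infty$. On this range $D\le1$. By equivalence of norms on polynomials of degree at most $q$, $\mathbb E|g/D|$ is at least a positive constant depending only on $q$.

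In the other direction, $|g/D|\le(1+|Y|)^q\max(1,\mu/\Lambda)^q$. The moments of $Y$ are bounded uniformly in $\alpha$, since its cumulants are $(i-1)!\,\alpha^{1-i/2}$ for $i\ge2$. The moment

$$
\mathbb E(\mu/\Lambda)^{4q}=\prod_{i=1}^{4q}\frac{\alpha}{\alpha-i}
$$

is also bounded uniformly for $\alpha\ge4q+1$. The Cauchy–Schwarz inequality now bounds $\mathbb E[(g/D)^2]$ in terms of $q$ alone. ∎

**Proof of Theorem 3(c).** Set $c_q=1/(2C_q)$. Let $v$ be the infimum of $V$ over $\prod_eI_e$, and put $Z=V(\Lambda)-v$. Lemma 2 gives $V(\lambda)\le V(1,\dots,1)\prod_e\max(\lambda_e,1/\lambda_e)^q$, so $Z$ is integrable.

Given all rates except $\Lambda_e$, the variable $Z$ has the form $g/D$ of Lemma 5. Apply the Cauchy–Schwarz inequality and Lemma 5 conditionally, and then integrate, to obtain

$$
\mathbb E\big[|Z|;\ \Lambda_e\notin I_e\big]\le C_q\Pr(\Lambda_e\notin I_e)^{1/2}\,\mathbb E|Z| .
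$$

Summing over $e$ shows that the complement of $\prod_eI_e$ carries at most half of $\mathbb E|Z|$. Since $Z\ge0$ on $\prod_eI_e$, it follows that $\mathbb EZ\ge0$. If $\sup V$ is finite, the same argument applied to $\sup V-V(\Lambda)$ gives the upper bound. ∎
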